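# A short proof of the learnability characterization for vector spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V$ be a recursively enumerable subspace of the standard recursive vector space $V_\infty$ over the rationals, or over any infinite recursive field. Harizanov and Stephan proved that the recursively enumerable superspaces of $V$ are behaviourally correctly learnable from text iff $V_\infty/V$ has finite dimension, and from switching type of information iff $V_\infty/V$ has finite dimension or $V$ is 0-thin or 1-thin. A simpler, self-contained proof is given. Both nonlearnability statements come from one teacher, which follows a single rule and never simulates the learner. Harizanov and Stephan also state that explanatory learnability from switching forces $V_\infty/V$ to have finite dimension. This further statement is shown to be false.

*Keywords:* Inductive inference; Switching type of information; Recursively enumerable vector spaces; Thin spaces

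## 1. Introduction

A learner in the sense of Gold [4] receives data about a recursively enumerable set and must, from some point on, describe that set correctly. A text supplies only the elements of the set, while an informant supplies the nonelements as well. Gold showed that texts are strictly weaker. Motoki [10] and Baliga, Case and Jain [2] studied texts supplemented by a limited amount of negative data. Jain and Stephan [6] let the learner choose the type of each datum, but guarantee complete information only to a learner that settles on one type.

For classes of substructures, learnability often reflects algebra, as Stephan and Ventsov [13] found for ideals of rings. Harizanov and Stephan [5] considered the class $\mathcal L(V)$ of recursively enumerable superspaces of a space $V$. Their main result determines when this class is behaviourally correctly learnable from text and from switching. For text, their proof of nonlearnability quotes Gold's theorem. For switching, it builds a teacher with three modes, in the manner of the locking sequence argument of Blum and Blum [3]. That teacher examines the possible continuations of the dialogue, follows a shortest one leading to an error, and changes its strategy when none exists.

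The present proof needs neither the search over continuations nor the separate modes. Its teacher remembers the last round in which the learner did not conjecture a fixed space $W$, and answers according to approximations of $W$ that are accurate up to that round. The resulting dialogue presents a space that equals $W$ exactly when the learner fails to converge to $W$. One verification covers both text and switching. The idea of improving an approximation whenever the learner leaves $W$ goes back to Gold's diagonal argument [4]. The approximating spaces and the learners are those of [5], with the switching learner arranged to handle all three learnable cases at once.

The proof is complete by the end of Section 3. It covers Theorems 3.1 and 3.2 of [5], except for the clause of the former that concerns explanatory learning from switching. Section 4 gives a counterexample to that clause, and Section 5 treats finite fields.

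## 2. Preliminaries

### 2.1. Notions from recursion theory

We abbreviate "recursively enumerable" to r.e. The r.e. sets are $W_0,W_1,\dots$, and $W_{e,s}$ is the finite part of $W_e$ enumerated in $s$ steps. A recursive pairing bijection is denoted by $\langle\cdot,\cdot\rangle$. "Almost all" means all but finitely many.

### 2.2. Notions from algebra

Until Section 5, $F$ is an infinite recursive field, for example $\mathbb Q$. Following Metakides and Nerode [8], $V_\infty$ is the space of finitely supported sequences over $F$, with standard basis $\epsilon_0,\epsilon_1,\dots$. Vectors are identified with their codes. The *codimension* of a subspace $W$ is $\dim V_\infty/W$.

Throughout, $V$ is an r.e. subspace, and $\mathcal L(V)$ is the class of r.e. subspaces containing it. Call $W\in\mathcal L(V)$ *large* if $W/V$ has infinite dimension, and *small* otherwise. The small members are the spaces $V+\operatorname{span}D$ with $D$ finite. When a learner conjectures such a space, it uses an index computed from $D$ alone.

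### 2.3. Notions from learning theory

**Definition 2.1** [4,5,6]. A *dialogue* has rounds $t=0,1,\dots$. In each round the learner computes, from the earlier answers, a hypothesis and a request. The hypothesis is an index of an r.e. space, and the request is *positive* or *negative*. The teacher answers with a vector or the pause symbol $\#$. The dialogue is *legal for* $W$ if it has two properties.

- *Truthfulness.* Vectors given on positive requests lie in $W$, and vectors given on negative requests lie outside $W$.
- *Completeness.* If almost all requests are positive, every element of $W$ is given. If almost all are negative, every nonelement is given.

A learner *SwBC-learns* a class $\mathcal L$ if, for each $W\in\mathcal L$ and each of its dialogues legal for $W$, almost all hypotheses are indices for $W$. It *SwEx-learns* $\mathcal L$ if, in addition, the hypotheses in each such dialogue are eventually constant. The criteria *TxtBC* and *TxtEx* are obtained by allowing only positive requests.

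As in [5], the teacher need not be recursive.

Fix a sequence $x_0,x_1,\dots$ in which every vector occurs infinitely often. Say that sets $C_0,C_1,\dots$ *approximate* $W$ if each $C_n$ differs from $W$ but agrees with $W$ on $x_0,\dots,x_n$. The first assertion below is a form of Angluin's tell-tale condition [1], and the second is [5, Theorem 2.2]. We prove them together.

**Theorem 2.2.** *If $W\in\mathcal L$ is approximated by sets $A_n\in\mathcal L$ with $A_n\subseteq W$, then $\mathcal L$ is not TxtBC-learnable. If $W$ is also approximated by sets $B_n\in\mathcal L$ with $B_n\supseteq W$, then $\mathcal L$ is not SwBC-learnable. Both assertions hold even for nonrecursive learners.*

**Proof.** Put $A_\infty=B_\infty=W$. In the text case, also put $B_n=W$ for all $n$. Let $n(t)$ be the last round $\le t$ whose hypothesis is not an index for $W$, or $0$ if there is none. The teacher uses the following rule.

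> In round $t$, answer $x_t$ if the request is positive and $x_t\in A_{n(t)}$, or if it is negative and $x_t\notin B_{n(t)}$. Otherwise answer $\#$.

Run any learner against this teacher, and let $m\in\mathbb N\cup\{\infty\}$ be the limit of the nondecreasing sequence $n(t)$. Let $T=B_m$ if almost all requests are negative, and $T=A_m$ otherwise. Then $T\in\mathcal L$, and we check that the dialogue is legal for $T$.

*Truthfulness.* In a round $t\ge m$ we have $n(t)=m$, so the answer is truthful because $A_m\subseteq T\subseteq B_m$. In a round $t<m$ the answer is truthful for $W$, because $A_{n(t)}\subseteq W\subseteq B_{n(t)}$. It is then truthful for $T$, which agrees with $W$ on $x_t$.

*Completeness.* Fix a vector $x$. For almost all $t$, the sets $A_{n(t)}$ and $B_{n(t)}$ agree on $x$ with $A_m$ and $B_m$, respectively. Also, $x=x_t$ infinitely often. So $x$ is given if $x\in A_m$ and almost all requests are positive, or if $x\notin B_m$ and almost all requests are negative.

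If $m=\infty$, then $T=W$ and infinitely many hypotheses are not indices for $W$. If $m<\infty$, then $T\ne W$ and almost all hypotheses are indices for $W$. Either way the learner fails on $T$. □

## 3. Learnability and the dimension of quotient spaces

Every large $W\in\mathcal L(V)$ is approximated by its subspaces

$$A_n=V+\operatorname{span}\bigl(W\cap\{x_0,\dots,x_n\}\bigr).\tag{1}$$

Indeed, $A_n$ belongs to $\mathcal L(V)$, agrees with $W$ on $x_0,\dots,x_n$, and differs from $W$ because it is small.

**Theorem 3.1.** *For every r.e. subspace $V$, the following are equivalent.*

(a) *$V$ has finite codimension.*

(b) *$\mathcal L(V)$ is TxtEx-learnable.*

(c) *$\mathcal L(V)$ is TxtBC-learnable.*

**Proof.** (a) ⇒ (b). Fix a basis $b_1,\dots,b_d$ of $V_\infty$ modulo $V$. The coordinates of a vector $x$ modulo $V$ can be computed by searching for scalars $c_i$ such that $x-\sum c_ib_i$ is enumerated into $V$. Hence the relation $x\in V+\operatorname{span}D$ is decidable for finite $D$. The learner starts with $D=\emptyset$, always conjectures $V+\operatorname{span}D$, and adds a datum to $D$ when it lies outside this space. There are at most $d$ additions. The final conjecture is contained in the target and contains every datum, so it is correct.

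(b) ⇒ (c) is immediate.

(c) ⇒ (a). If $V$ has infinite codimension, then $V_\infty$ is large. Apply Theorem 2.2 to $W=V_\infty$ and the spaces (1). □

Following Kalantari and Retzlaff [7], $V$ is *$k$-thin* if it has infinite codimension, every large member of $\mathcal L(V)$ has codimension at most $k$, and some member has codimension exactly $k$.

**Theorem 3.2.** *For every r.e. subspace $V$, the following are equivalent.*

(a) *$V$ has finite codimension, is 0-thin or is 1-thin.*

(b) *Every large member of $\mathcal L(V)$ has codimension at most $1$.*

(c) *$\mathcal L(V)$ is SwBC-learnable.*

**Proof.** (a) ⇔ (b). If $V$ has finite codimension, there are no large members and both statements hold. Otherwise (b) says that $V$ is 1-thin or 0-thin, according to whether or not $\mathcal L(V)$ has a member of codimension $1$.

(c) ⇒ (b). Suppose that $W$ is large and that $a,b$ are independent modulo $W$. The infinitely many spaces $W+F(a+\lambda b)$, $\lambda\in F$, belong to $\mathcal L(V)$, properly contain $W$, and meet pairwise in $W$. So each vector outside $W$ lies in at most one of them. Hence one of them, call it $B_n$, agrees with $W$ on $x_0,\dots,x_n$. By (1) and Theorem 2.2, $\mathcal L(V)$ is not *SwBC*-learnable.

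(b) ⇒ (c). There is at most one large member of codimension $1$, since two would intersect in a large member of codimension $2$. Let $H$ be this member if it exists, and let $H=V_\infty$ otherwise. Every large member contains $H$. The learner has two phases.

1. Request negative data, and run one step of the enumeration of $H$ in each round. Conjecture $V_\infty$ until a vector is received, and $H$ afterwards. Go to phase 2 once some received vector has been enumerated into $H$.
2. Request positive data forever. Conjecture $V+\operatorname{span}P$, where $P$ is the set of positive data received so far.

If the target $W$ contains $H$, then $W$ is $H$ or $V_\infty$, and the learner stays in phase 1. It receives a vector iff $W\ne V_\infty$, so its final conjecture is correct.

If $W$ does not contain $H$, then $W$ is small. Phase 1 ends, since otherwise completeness would supply an element of $H-W$. In phase 2 every element of $W$ is given, so $V+\operatorname{span}P=W$ from some round on. □

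## 4. Explanatory learning from switching

Theorem 3.1 of [5] lists *SwEx*-learnability of $\mathcal L(V)$ as a fourth condition equivalent to finite codimension. It does follow from finite codimension, by Theorem 3.1 above. The argument for the converse assumes that, if $V$ is recursive and has infinite codimension, then some infinite recursive sequence is independent modulo $V$. A 0-thin space has no such sequence, since its even terms would span, with $V$, a large member of infinite codimension. Over an infinite field, however, a 0-thin space can be recursive.

The next theorem shows that the converse itself fails. The space is built by known methods. The requirements are those of Kalantari and Retzlaff [7], and the control of independence for sets of bounded size follows Shore [12], Metakides and Nerode [9], and Nerode and Remmel [11]. The added observation is that this control suffices for explanatory learning.

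**Theorem 4.1.** *There is a recursive 0-thin space $V$ such that $\mathcal L(V)$ is SwEx-learnable with at most one switch.*

**Proof.** Fix a recursive sequence of explicitly given finite sets $E_0\subseteq E_1\subseteq\cdots$ with union $V_\infty$ and with $\epsilon_0,\dots,\epsilon_{2s}\in E_s$. We construct spaces $\{0\}=U_0\subseteq U_1\subseteq\cdots$ with $\dim U_s\le s$ and put $V=\bigcup_sU_s$.

*Stage $s$.* A number $i=\langle e,n\rangle\le s$ is *ready* if it has not yet acted and $W_{e,s}$ contains vectors $u_0,\dots,u_i$ independent modulo $U_s$. If no number is ready, let $U_{s+1}=U_s$. Otherwise the least ready $i$ *acts*. It searches for $\lambda\in F$ such that

$$y=\epsilon_n+\lambda u_0+\lambda^2u_1+\dots+\lambda^{i+1}u_i$$

lies outside $U_s+\operatorname{span}G$ for every $G\subseteq E_s$ with $|G|\le i$. It then sets $U_{s+1}=U_s+Fy$.

The search succeeds. For each such $G$, some $u_j$ lies outside $U_s+\operatorname{span}G$, by dimension. Take a linear functional that vanishes on this space but not on $u_j$. Its value at $y$ is a nonzero polynomial in $\lambda$. Thus each of the finitely many sets $G$ excludes only finitely many $\lambda$. All tests concern explicitly given finite sets of vectors, so the construction is effective and $V$ is r.e.

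*Preservation of independence.* Each number acts at most once. So for every $k$ there is a stage $s_k\ge k$ from which on no $i<k$ acts. We claim that, for $s\ge s_k$ and $G\subseteq E_s$ with $|G|\le k$,

$$G\text{ is independent modulo }U_s\iff G\text{ is independent modulo }V.\tag{2}$$

A vector added at a stage $r\ge s$ lies outside $U_r+\operatorname{span}G$, so adding it preserves the independence of $G$. This gives the implication from left to right. The other holds because $U_s\subseteq V$. The case $k=1$ shows that $V$ is recursive.

*The space $V$ is 0-thin.* For $s=s_k$, at least $s+1>k$ of the vectors $\epsilon_0,\dots,\epsilon_{2s}$ are independent modulo $U_s$. By (2), $V$ has codimension at least $k$, and this holds for every $k$.

Now let $W=W_e$ be a large member of $\mathcal L(V)$. Each $i=\langle e,n\rangle$ is ready at all sufficiently late stages unless it has acted, so it eventually acts. Its vector $y$ satisfies $y\in V\subseteq W$ and $y-\epsilon_n\in W$. Hence $\epsilon_n\in W$ for every $n$, and $W=V_\infty$.

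*The learner.* Request negative data and output a fixed index for $V_\infty$ until a vector is received. From then on request positive data. In round $t$, take the least $s\ge t$ such that $E_s$ contains all positive data received so far. Starting from $G=\emptyset$, go through these data in order of arrival, and add a datum to $G$ iff it lies outside $U_s+\operatorname{span}G$. Conjecture $V+\operatorname{span}G$.

This learner succeeds on $V_\infty$. Any other target $W$ causes the switch and is small, say $\dim W/V=d$. If the selection of $G$ were made with $V$ in place of $U_s$, it would keep at most $d$ vectors and would stabilize on a basis of $W$ modulo $V$. Each of its tests involves at most $d+1$ vectors. So for $t\ge s_{d+1}$, by (2) and induction along the list of data, the learner makes exactly this selection. Its hypotheses therefore converge to a single index for $W$. □

## 5. Extending the proof to finite fields

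Theorems 2.2 and 3.1 do not use the assumption that $F$ is infinite. The same teacher and nearly the same learner also give the behaviourally correct results of [5, Proposition 5.1].

**Proposition 5.1.** *Let $F$ be finite.*

(a) *If $V$ has finite codimension or is $k$-thin, then $\mathcal L(V)$ is SwBC-learnable.*

(b) *If some large $W\in\mathcal L(V)$ has infinite codimension, then $\mathcal L(V)$ is not SwBC-learnable.*

**Proof.** (a) Finite codimension is covered by Theorem 3.1. Let $V$ be $k$-thin, and let $H\in\mathcal L(V)$ have codimension $k$. Every large $W$ contains $H$, since otherwise $W\cap H$ would be large of codimension greater than $k$. Only finitely many spaces contain $H$, and each is recursive, as in the proof of Theorem 3.1.

Use the learner of Theorem 3.2 with one change. In phase 1, among the superspaces of $H$ containing no received vector, conjecture one of least codimension, or $H$ if there is none. If the target $W$ contains $H$, every candidate not contained in $W$ is eventually excluded, and the conjecture is then $W$. Other targets are handled as before.

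(b) Choose $b_n\notin W+\operatorname{span}\{x_0,\dots,x_n\}$. The spaces $B_n=W+Fb_n$ approximate $W$, so (1) and Theorem 2.2 apply. □
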